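# RIGHT INVERSES OF LOCALLY LIPSCHITZ EQUALITY CONSTRAINTS OF MAXIMAL RANK

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the equality constraint $h(x)=y$, where $h\colon\mathbb R^n\to\mathbb R^q$ is locally Lipschitz and every matrix of Clarke's generalized Jacobian at a given solution has rank $q$. It is known that this solution extends to a branch depending continuously on $y$. We show that the branch can be chosen Hölder continuous, and that a Lipschitz branch exists for all such $h$ if and only if $q=1$ or $n=q$. For $n>q\geqslant 2$ we give two counterexamples. One is differentiable everywhere and $C^\infty$ off one point; the other has no Lipschitz branch over any open set. For $n=q+1$ we identify the critical Hölder exponent. Let the generalized Jacobians range in an open convex cone of matrices of rank $q$, and let $d\in[1,q]$ be the supremum of the Hausdorff dimensions of the resulting feasible sets. For $\alpha<1/d$ the constraints can always be eliminated locally by an $\alpha$-Hölder change of variables. For $1/d<\alpha\leqslant 1$ even an $\alpha$-Hölder branch may fail to exist.

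*Keywords*: locally Lipschitz optimization, equality constraints, generalized Jacobian, right inverse, Hölder selection, Hausdorff dimension

*MSC 2020*: 49J52, 26B10, 49J53, 90C29, 90C31

## 1. Introduction

This paper is concerned with the equality constraints of the vector optimization problem

$$\min\nolimits_C f(x),\quad g(x)\in -K,\quad h(x)=y. \tag{1}$$

Here $f$, $g$ and $h\colon\mathbb R^n\to\mathbb R^q$, $n\geqslant q$, are locally Lipschitz, $C$ and $K$ are closed convex cones, and $y$ is a parameter. Ginchev, Guerraggio and Rocca [8] derive first-order optimality conditions for (1) by eliminating the equality constraints. They allow $f$ and $g$ to be nonsmooth, but they need $h\in C^1$ with $h'(x^0)$ of rank $q$, because the elimination rests on the implicit function theorem. For Lipschitz $h$ the standard substitute for this assumption uses Clarke's generalized Jacobian:

$$\mathbb M(x^0)\qquad\text{every matrix in }\partial h(x^0)\text{ has rank }q.$$

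We ask how much of the elimination survives under $\mathbb M(x^0)$. If a bi-Lipschitz change of variables turns $h$ into a projection, then at least one solution $x=s(y)$ of $h(x)=y$ passes through $x^0$ and is Lipschitz in $y$. We prove that even this weak consequence can fail whenever $n>q\geqslant2$ (Theorem 3). A Hölder continuous solution always exists (Theorem 1). For $n=q+1$ we identify the critical exponent of each class of constraints defined by an open convex cone of matrices of rank $q$ (Theorem 2). This exponent is the same for a single solution as for the full elimination, and it is at least $1/q$.

For $n=q$ the condition $\mathbb M(x^0)$ gives a Lipschitz inverse by Clarke's theorem [3]. For $n>q$ Pourciau [12] showed that it gives openness. Arutyunov, Izmailov and Zhukovskiy [1] settled a long-standing question by showing that it gives a continuous right inverse. A Lipschitz right inverse follows from Clarke's theorem if all matrices of $\partial h(x^0)$ are invertible on a common $q$-dimensional subspace. Examples of Izmailov and of Bartl and Fabian [2] show that such a subspace need not exist, but its absence rules out only this method of proof. We know of no earlier answer to the Lipschitz question itself. Related uses of $\mathbb M(x^0)$ appear in [5] and [10].

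Several of our tools are borrowed. We order the feasible set by an argument of Eilenberg [6]. We build a coordinate on it from chains with penalized jumps, as is done for Lyapunov functions in [7]. The obstruction uses a function of the kind found by Whitney [13], which increases along a fractal set although it is flat there.

## 2. Preliminaries

Vectors carry the Euclidean norm and matrices the operator norm. By $B(x,r)$ we denote a closed ball. The generalized Jacobian $\partial h(x)$ is the convex hull of the limits of Jacobians $h'(x^k)$ with $x^k\to x$, see [4]. The sets $h^{-1}(y)$ are called the *fibres* of $h$.

A *right inverse* of $h$ on a set $Y\subset\mathbb R^q$ is a map $s\colon Y\to\mathbb R^n$ with $h(s(y))=y$ for all $y\in Y$. It is a *local right inverse at* $x^0$ if $Y$ is a neighbourhood of $h(x^0)$ and $s(h(x^0))=x^0$. Hölder exponents always lie in $(0,1]$.

A *regular cone* is a nonempty open convex set $\mathcal A$ of $q\times n$ matrices of rank $q$ such that $t\mathcal A=\mathcal A$ for $t>0$. The condition $\mathbb M(x^0)$ holds exactly when $\partial h(x^0)$ lies in a regular cone: take the cone generated by a small open convex neighbourhood of $\partial h(x^0)$.

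For a convex set $\mathcal O$ of matrices, $\mathcal H(\mathcal O)$ is the class of Lipschitz maps $h\colon\mathbb R^n\to\mathbb R^q$ whose Jacobians lie almost everywhere in a compact convex subset of $\mathcal O$. This class is invariant under the rescalings that replace $h(x)$ by $(h(z+rx)-y)/r$, $r>0$.

The letter $\mathcal B$ always denotes a compact convex set of matrices, and $L=\max_{A\in\mathcal B}\|A\|$. A Lipschitz map $h$ belongs to $\mathcal H(\mathcal B)$ if and only if the Jacobians of its mollifications take values in $\mathcal B$. Indeed, these Jacobians are averages of $h'$, and they converge to $h'(x)$ wherever $h$ is differentiable. Consequently $\mathcal H(\mathcal B)$ is closed under locally uniform convergence, and each $h\in\mathcal H(\mathcal B)$ satisfies $\partial h(x)\subset\mathcal B$ and

$$h(x')-h(x)\in\{A(x'-x)\colon A\in\mathcal B\}\quad\text{for all }x,x'. \tag{2}$$

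We glue maps by the usual logarithmic cut-off.

**Lemma 1.** *Let $\mathcal O$ be open and convex, and let $\mathcal B\subset\mathcal O$. There is $\theta\in(0,1)$ with the following property. Let $X\subset\mathbb R^n$ be nonempty and closed, let $R>0$, and let $h,H\in\mathcal H(\mathcal B)$ satisfy $\|H-h\|\leqslant\theta R$ on $X$. Then there is a function $\chi$ of $\operatorname{dist}(x,X)$, with values in $[0,1]$, such that $h+\chi(H-h)$ belongs to $\mathcal H(\mathcal O)$, and*

$$\chi=1\ \text{ where }\operatorname{dist}(x,X)\leqslant\theta R,\qquad \chi=0\ \text{ where }\operatorname{dist}(x,X)\geqslant R.$$

Proof. Write $r=\operatorname{dist}(x,X)$, and put $\chi=\log(R/r)/\log(1/\theta)$ for $\theta R\leqslant r\leqslant R$. In this region $\|H-h\|\leqslant(2L+1)r$ and $\|\nabla\chi\|\leqslant1/(r\log(1/\theta))$. Hence the Jacobian of the new map is almost everywhere within $(2L+1)/\log(1/\theta)$ of $(1-\chi)h'+\chi H'\in\mathcal B$. It remains to take $\theta$ small. □

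We say that $H$ has been *glued into* $h$ *along* $X$ with radius $R$. When $X=\{x^0\}$, the proof uses $H$ only on $B(x^0,R)$. Gluing into an affine map therefore shows that a locally Lipschitz map with $\partial h(x^0)\subset\mathcal A$ coincides near $x^0$ with a member of $\mathcal H(\mathcal A)$. So local statements need to be proved only for $h\in\mathcal H(\mathcal A)$.

## 3. Constraints in any number of variables

The next lemma contains the known openness [12] and continuous solvability [1], and adds a modulus of continuity. Its proof is an iteration of Graves type.

**Lemma 2.** *Let all matrices of $\mathcal B$ have rank $q$, and let $h\in\mathcal H(\mathcal B)$. There are $\kappa>0$ and a map $S\colon\mathbb R^n\times\mathbb R^q\to\mathbb R^n$, Hölder continuous on bounded sets, such that*

$$h(S(x,y))=y,\qquad\|S(x,y)-x\|\leqslant\kappa\|h(x)-y\|. \tag{3}$$

*In particular, every fibre is a retract of $\mathbb R^n$ and hence is connected.*

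Proof. For a unit vector $\lambda\in\mathbb R^q$, the compact convex set $\{A^T\lambda\colon A\in\mathcal B\}$ does not contain $0$. So some vector $u$ satisfies $\langle\lambda,Au\rangle>1$ for all $A\in\mathcal B$, and the same $u$ serves for nearby unit vectors. A partition of unity on the sphere gives a positively homogeneous Lipschitz map $u\colon\mathbb R^q\to\mathbb R^n$ with

$$\langle\lambda,Au(\lambda)\rangle\geqslant\|\lambda\|^2\quad\text{for all }\lambda\in\mathbb R^q,\ A\in\mathcal B. \tag{4}$$

For small $t>0$ there is then $\varrho\in(0,1)$ with $\|\lambda-tAu(\lambda)\|\leqslant\varrho\|\lambda\|$ for all $\lambda$ and $A\in\mathcal B$.

Put $x_0=x$ and $x_{j+1}=x_j-tu(h(x_j)-y)$. By (2), $\|h(x_j)-y\|\leqslant\varrho^j\|h(x)-y\|$. Hence $x_j$ converges to a point $S(x,y)$ of the fibre $h^{-1}(y)$, and $\|S(x,y)-x_j\|\leqslant\kappa\varrho^j\|h(x)-y\|$ for a constant $\kappa$. This gives (3).

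The point $x_j$ is a $\Lambda^j$-Lipschitz function of $z=(x,y)$ for some $\Lambda>1$. On a bounded set we thus have $\|S(z)-S(z')\|\leqslant\Lambda^j\|z-z'\|+c\varrho^j$ for all $j$. Choosing $j$ so that $(\varrho/\Lambda)^j$ is comparable to $\|z-z'\|$ gives the Hölder exponent $\log(1/\varrho)/\log(\Lambda/\varrho)$. □

**Theorem 1.** *Let $h$ be locally Lipschitz and satisfy $\mathbb M(x^0)$. Then $h$ has a Hölder continuous local right inverse at $x^0$, with an exponent depending on $h$. If $q=1$ or $n=q$, it has a Lipschitz one.*

Proof. We may assume that $h$ is as in Lemma 2, and we take $s(y)=S(x^0,y)$. If $q=1$, then $t\mapsto h(x^0+tu(1))$ is bi-Lipschitz by (2) and (4), which gives a Lipschitz right inverse. The case $n=q$ is Clarke's inverse function theorem [3]. □

## 4. Constraints with one degree of freedom

Throughout this section $n=q+1$, $\mathcal A$ is a regular cone, and the sets $\mathcal B$ are contained in $\mathcal A$. We put

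$$d=d(\mathcal A)=\sup\{\dim_H h^{-1}(0)\colon h\in\mathcal H(\mathcal A)\},$$

where $\dim_H$ is the Hausdorff dimension. Linear maps show that $d\geqslant1$.

We also have $d\leqslant q$. Fix a unit vector $\lambda$ and let $u=u(\lambda)$ be as in (4). If $x,x'$ lie in one fibre and $x'-x=tu+z$ with $z\perp u$, then (2) gives $|t|\leqslant L\|z\|$. So the projection along $u$ is bi-Lipschitz on each fibre.

We first order the fibres. For $A\in\mathcal A$ define the vector $\nu(A)$ by requiring $\langle\nu(A),w\rangle$ to be the determinant of $A$ with the row $w^T$ appended. This vector spans $\ker A$. Put

$$U=\{\nu(A)\colon A\in\mathcal A\},\qquad U_{\mathcal B}=\{t\nu(A)\colon t\geqslant0,\ A\in\mathcal B\}.$$

Given $h\in\mathcal H(\mathcal A)$, we write $x\preceq x'$ if $h(x)=h(x')$ and $x'-x\in U\cup\{0\}$. We write $x\prec x'$ if moreover $x\neq x'$.

**Lemma 3.** *The set $U$ is an open cone and $U\cap(-U)=\emptyset$. For $h\in\mathcal H(\mathcal B)$ the relation $\preceq$ is closed and orders each fibre linearly, and $x\preceq x'$ implies $x'-x\in U_{\mathcal B}$. There is $\gamma\geqslant 1$ such that*

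$$\|a\|\leqslant\gamma\|a+b\|\quad\text{for all }a,b\in U_{\mathcal B}. \tag{5}$$

Proof. We have $\nu(tA)=t^q\nu(A)$, and $\nu(AO^T)=O\nu(A)$ for every rotation $O$. So $U$ is an open cone. Suppose $\nu(A')=-\nu(A)$. Then all matrices of the segment $[A,A']$ annihilate $\nu(A)$. Along this segment $\nu$ stays on one line and changes sign, so it vanishes somewhere, which is impossible.

The cone $U_{\mathcal B}$ is closed and lies in $U\cup\{0\}$, so (5) follows by compactness. By (2), the difference of two points of a fibre lies in $U_{\mathcal B}\cup(-U_{\mathcal B})$. This proves everything except transitivity.

Let $x\prec x'\prec x''$ in a fibre $Z$. The set $Z'=\{z\in Z\colon x'\preceq z\}$ is connected, being the image of $Z$ under the continuous map that fixes $Z'$ and sends the rest of $Z$ to $x'$. It does not contain $x$. So $Z'-x$ is a connected subset of $U\cup(-U)$ which meets $U$, and it must lie in $U$. Thus $x\prec x''$. □

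We shall use the last argument again in the following form. If $X$ and $X'$ are disjoint connected subsets of a fibre, then $X'-X$ lies entirely in $U$ or entirely in $-U$.

Next we relate $d$ to finite configurations. An *$(M,N)$-pattern* for $A\in\mathcal A$ is a map $G_1\in\mathcal H(\mathcal A)$ such that

$$G_1(x)=Ax\ \text{ for }\|x\|\geqslant1,\qquad G_1(x)=A(x-c_i)\ \text{ on }B(c_i,1/N),\quad i=1,\dots,M,$$

where the $M$ balls are pairwise disjoint and lie in the open unit ball.

A pattern can be iterated. Let $\sigma_i(x)=c_i+x/N$. Define $G_{j+1}=G_1$ outside the $M$ balls, and $G_{j+1}(\sigma_i(x))=G_j(x)/N$ for $\|x\|\leqslant1$. If $G_1\in\mathcal H(\mathcal B)$, then all $G_j$ belong to $\mathcal H(\mathcal B)$. They converge uniformly to a map $G\in\mathcal H(\mathcal B)$ with

$$G(x)=Ax\ \text{ for }\|x\|\geqslant1,\qquad G(\sigma_i(x))=G(x)/N\ \text{ for }\|x\|\leqslant1. \tag{6}$$

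This map vanishes on the self-similar compact set $E=\bigcup_i\sigma_i(E)$. The dimension of $E$ is $\log M/\log N$ by [9]. Hence

$$d\geqslant\log M/\log N. \tag{7}$$

**Lemma 4.** *Let $p\geqslant1$.*

(a) *If $p\geqslant d$, then for each $\mathcal B$ there is $c_0$ with the following property. For $h\in\mathcal H(\mathcal B)$ and $0<r\leqslant R$, a subset of a fibre with diameter at most $R$ and mutual distances at least $r$ has at most $c_0(R/r)^p$ points.*

(b) *If $p<d$, then each $A\in\mathcal A$ has an $(M,N)$-pattern with $M>N^p$.*

Proof. We show that if the bound in (a) fails for some $\mathcal B$, then each $A\in\mathcal A$ has a pattern with $M>N^p$. By (7) this proves (a). It also proves (b), since the bound, if true for all $\mathcal B$, implies $d\leqslant p$.

Enlarge $\mathcal B$ so that it contains $A$, and take $\theta$ from Lemma 1. After rescaling we find $h\in\mathcal H(\mathcal B)$, $r\leqslant1$, and zeros $c_1=0,c_2,\dots,c_M$ of $h$ in $B(0,1)$ with mutual distances at least $r$ and $M>(4/(\theta^2r))^p$.

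Glue $A(x-c_i)$ into $h$ along $\{c_i\}$ with radius $r/2$. Also glue $h$ into $A$ along $\{0\}$ with radius $2/\theta$. These operations change $h$ on disjoint sets, so they can be carried out together. The result equals $A(x-c_i)$ on $B(c_i,\theta r/2)$ and equals $Ax$ outside $B(0,2/\theta)$. Rescaled to the unit ball, it is a pattern with $N=4/(\theta^2r)$. □

Part (a) produces a coordinate along the fibres.

**Lemma 5.** *Let $h\in\mathcal H(\mathcal B)$, $x^0\in\mathbb R^n$ and $p>d$. There is a Lipschitz function $\tau$ on $B(x^0,1/2)$ such that $\tau(x')-\tau(x)\geqslant\|x'-x\|^p$ whenever $x\preceq x'$ in this ball.*

Proof. A *chain* is a finite sequence $x_0,\dots,x_m$ in which each step is declared to be an *ascent* or a *jump*. An ascent must satisfy $x_{i-1}\preceq x_i$, while a jump is arbitrary. Put

$$W=\sum_{\text{ascents}}\|x_i-x_{i-1}\|^p,\qquad J=\sum_{\text{jumps}}\|x_i-x_{i-1}\|.$$

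*Step 1.* There is $c_2\geqslant1$ such that every chain satisfies

$$\operatorname{diam}\{x_0,\dots,x_m\}\leqslant c_2(\|x_m-x_0\|+J). \tag{8}$$

We construct points $z_i\preceq x_i$, starting with $z_0=x_0$. At an ascent we keep $z_i=z_{i-1}$. At a jump of length $\ell$ we consider $z=S(z_{i-1},h(x_i))$, which satisfies $\|z-z_{i-1}\|\leqslant\kappa L\ell$. If $z\preceq x_i$, we put $z_i=z$. Otherwise (5), applied to $a=x_{i-1}-z_{i-1}$ and $b=z-x_i$, gives $\|a\|\leqslant\gamma(1+\kappa L)\ell$, and we put $z_i=x_i$. In both cases $\|z_i-z_{i-1}\|\leqslant c_1\ell$, where $c_1=1+\gamma(1+\kappa L)$.

It follows that $\operatorname{dist}(x_m-x_0,U_{\mathcal B})\leqslant c_1J$. Apply this to the parts of the chain before and after $x_i$, and use (5). We obtain

$$\|x_i-x_0\|\leqslant c_1J+\gamma(\|x_m-x_0\|+c_1J),$$

which proves (8).

*Step 2.* There are constants $\Phi,\beta$ such that every chain of diameter at most $R$ satisfies

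$$W\leqslant\Phi\,(R^p+\beta JR^{p-1}). \tag{9}$$

Take $c_0$ from Lemma 4(a) with exponent $d$, and put $c_3=c_0(4c_2)^d$ and $\delta=1/(2c_2(1+2\kappa L))$. Since $p>d\geqslant1$, we can fix $\varepsilon\in(0,1)$ with $c_3\varepsilon^{p-d}+\varepsilon^{p-1}\leqslant1/2$. Let $\beta=1/(\delta\varepsilon)$ and $\Phi=2c_3\varepsilon^{-d}$.

We argue by induction on the number of steps. We may assume that the diameter equals $R$ and that $R>0$. Going from left to right, cut the chain into maximal consecutive pieces of diameter at most $\varepsilon R$. We obtain $l\geqslant2$ pieces, joined by $l-1$ single steps.

Sort the first points of the pieces into groups, according to the integer part of $J'/(\delta\varepsilon R)$, where $J'$ is the total length of the preceding jumps. There are at most $1+\beta J/R$ groups. Two members of a group are the ends of a subchain with diameter greater than $\varepsilon R$ and total jump less than $\delta\varepsilon R$. By (8) their distance is at least $\varepsilon R/c_2-\delta\varepsilon R$.

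By (3) we can move all members of a group into the fibre of one of them, moving each by at most $\kappa L\delta\varepsilon R$. The moved points have mutual distances at least $\varepsilon R/(2c_2)$ and diameter at most $2R$. So a group has at most $c_3\varepsilon^{-d}$ members. With $T=R^p+\beta JR^{p-1}$ this gives $lR^p\leqslant c_3\varepsilon^{-d}T$. The induction hypothesis, applied to the pieces, yields

$$W\leqslant lR^p+\Phi\big(l\varepsilon^pR^p+\beta J\varepsilon^{p-1}R^{p-1}\big)\leqslant c_3\varepsilon^{-d}T+\Phi\,(c_3\varepsilon^{p-d}+\varepsilon^{p-1})\,T\leqslant\Phi T.$$

*Step 3.* A closed chain in $B(x^0,1/2)$ has diameter at most $\min\{1,c_2J\}$. By (9) it satisfies $W\leqslant\Lambda J$, where $\Lambda=\Phi(c_2+\beta)$.

Let $\tau(x)$ be the supremum of $W-\Lambda J$ over all chains in this ball from $x^0$ to $x$. Closing such a chain by a jump shows that $\tau(x)\leqslant\Lambda\|x-x^0\|$. Appending a jump shows that $\tau$ is $\Lambda$-Lipschitz. Appending an ascent gives the required inequality. □

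Part (b) of Lemma 4 produces the obstruction. We first build a barrier, that is, a short path which no Hölder right inverse can overtake. We then arrange barriers into a staircase whose steps all go forward in the order, although the staircase as a whole goes backward.

**Lemma 6.** *Let $1/d<\alpha\leqslant1$, let $A\in\mathcal A$, and put $v=\nu(A)/\|\nu(A)\|$. There are $G\in\mathcal H(\mathcal A)$ and a real Lipschitz function $\psi$, with $G(x)=Ax$ and $\psi(x)=\langle v,x\rangle$ for $\|x\|\geqslant1$, that have the following property. Suppose $h\in\mathcal H(\mathcal A)$ equals $\mu G+\psi\xi$ on $B(0,1)$, where $\mu>0$ and $\xi\in\mathbb R^q$. Then every $\alpha$-Hölder right inverse $s$ of $h$ on the segment $[-\xi,\xi]$ satisfies*

$$s(-\xi)\preceq-v\quad\Longrightarrow\quad s(\xi)\preceq v.$$

Proof. Take a pattern $G_1$ for $A$ with $M^\alpha>N$. Number its centres so that $c_1\prec\dots\prec c_M$ with respect to $G_1$. Let $G$ and $E$ be as in (6).

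The segments $\sigma_i([-v,v])$ and the rays $\pm[1,\infty)v$ are pairwise disjoint connected sets of zeros of $G_1$. The rays and the points of $E$ are zeros of $G$. For fixed $x$ and large $t$ we have $tv\pm x\in U$. The remark after Lemma 3 therefore gives

$$\sigma_1(-v)+v\in U,\quad\sigma_{i+1}(-v)-\sigma_i(v)\in U,\quad v-\sigma_M(v)\in U,\quad v-E\subset U. \tag{10}$$

Put $t_i=-1+(2i-1)/M$. Choose a Lipschitz function $\psi_1$ with $\psi_1(x)=\langle v,x\rangle$ for $\|x\|\geqslant1$ and $\psi_1(\sigma_i(x))=t_i+\langle v,x\rangle/M$ for $\|x\|\leqslant1$. This is possible because the sets involved are at positive distances from each other. Define $\psi_{j+1}=\psi_1$ outside the $M$ balls, and $\psi_{j+1}(\sigma_i(x))=t_i+\psi_j(x)/M$ for $\|x\|\leqslant1$. Since $M>N$, the Lipschitz constants do not exceed that of $\psi_1$. The uniform limit $\psi$ is Lipschitz and satisfies $\psi\circ\sigma_i=t_i+\psi/M$ on $B(0,1)$.

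For a word $I=(i_1,\dots,i_j)$, possibly empty, let $\sigma_I=\sigma_{i_1}\circ\dots\circ\sigma_{i_j}$, $P_I=\sigma_I(-v)$ and $Q_I=\sigma_I(v)$. The map $G$ vanishes at these points. The interval $[\psi(P_I),\psi(Q_I)]\subset[-1,1]$ has length $2M^{-j}$, and the intervals belonging to the words $I1,\dots,IM$ divide it into consecutive equal parts. Together with (10) this shows that, with respect to $h$,

$$P_I\preceq P_{I1},\qquad Q_{Ii}\preceq P_{I(i+1)}\quad(i<M),\qquad Q_{IM}\preceq Q_I. \tag{11}$$

Call a point $x$ *high* if $s(h(x))\preceq x$. If $x$ is high and $x\preceq x'$, then $x'$ is high. Suppose that $-v$ is high and $v$ is not. By (11), whenever $P_I$ is high and $Q_I$ is not, the same is true of some word $Ii$. We thus obtain words $I_j$ of length $j$, each extending the previous one, such that $P_{I_j}$ is high and $Q_{I_j}$ is not.

Both sequences of points converge to the same point $x^*\in E$. Since the order is closed, $s(h(x^*))=x^*$. We have $Q_{I_j}-x^*\in N^{-j}(v-E)$ and $\|h(Q_{I_j})-h(x^*)\|\leqslant2M^{-j}\|\xi\|$. Therefore

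$$\operatorname{dist}\Big(N^j\big(Q_{I_j}-s(h(Q_{I_j}))\big),\ v-E\Big)=O\big(N^jM^{-\alpha j}\big)\to0.$$

The set $v-E$ is a compact subset of the open cone $U$. So $Q_{I_j}$ is high for large $j$, a contradiction. □

We call $(G,\psi)$ a *barrier in the direction* $v$. A small rotation of the whole construction gives a barrier in the rotated direction, because membership in $\mathcal H(\mathcal A)$ and the relations (10) are preserved.

Fix $\alpha$. A *trap* for $A\in\mathcal A$ consists of a compact set $\Gamma\subset\mathbb R^q$ and a bounded Lipschitz map $w\colon\mathbb R^n\to\mathbb R^q$ with three properties:

- $w(x)=0$ whenever $\|Ax\|$ is large enough;
- $w$ has a nonzero period in $\ker A$;
- $A+w$ has no $\alpha$-Hölder right inverse on $\Gamma$.

**Lemma 7.** *Let $1/d<\alpha\leqslant1$. There is a nonempty open convex set $\mathcal O$, with compact closure in $\mathcal A$, such that each $A\in\mathcal O$ has a trap with $A+w\in\mathcal H(\mathcal O)$.*

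Proof. Here $d>1$, so $q\geqslant2$. Moreover $\operatorname{conv}U=\mathbb R^n$. Otherwise some linear functional would be positive on $U$. It would then be bi-Lipschitz on each fibre, giving $d=1$.

Choose finitely many directions in $U$ which positively span $\mathbb R^n$. Take barriers in these directions, together with their small rotations. We obtain an open cone $U_0\subset U$ with $\operatorname{conv}U_0=\mathbb R^n$, a set $\mathcal B_0$ and a constant $c$, such that each unit vector of $U_0$ has a barrier with $G\in\mathcal H(\mathcal B_0)$ and $\operatorname{Lip}\psi\leqslant c$.

Let $\mathcal O_1$ be an open convex neighbourhood of $\mathcal B_0$ with compact closure in $\mathcal A$. Fix $\mu>1$ so large that $\mu G+\psi\xi\in\mathcal H(\mu\mathcal O_1)$ for all these barriers and all $\xi$ with $\|\xi\|\leqslant\sup_{A\in\mathcal O_1}\|A\|$. Put $\mathcal O=\bigcup_{1\leqslant t\leqslant\mu}t\mathcal O_1$. This set is open and convex, and it has compact closure in $\mathcal A$.

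*The staircase.* First let $A\in\mathcal O_1$, and put $e=\nu(A)$. Write $-e=v_0+\dots+v_{m-1}$ with $v_j\in U_0$ and $m\geqslant3$. Since $q\geqslant2$, a small perturbation preserving this sum makes the vectors $Av_j$ pairwise linearly independent. Extend $v_j$ periodically to $j\in\mathbb Z$. For $0<t<1/m$ define

$$P_0=0,\qquad Q_j=P_j+v_j,\qquad P_{j+1}=Q_j+te.$$

Then $P_{j+m}=P_j-(1-mt)e$.

The segment $X_j=[P_j,Q_j]$ is a fixed segment translated by $jte$, and $A$ is injective on it. If $j\not\equiv j'\pmod m$, then $AX_j$ and $AX_{j'}$ have at most one common point, so $X_j$ meets $X_{j'}$ for at most one value of $t$. Distinct segments with congruent indices never meet. We can therefore fix $t$ so that all the $X_j$ are pairwise disjoint. By periodicity their mutual distances are bounded below. Let $\Gamma=\bigcup_jAX_j$, a closed polygonal line through $0$.

*Inserting the barriers.* For $0\leqslant j<m$ let $v=v_j/\|v_j\|$ and $\xi=Av$. Let $H=\mu G+\psi\xi$, where $(G,\psi)$ is the barrier in the direction $v$. For $\|x\|\geqslant1$ the map $H$ equals a linear map $\widetilde A\in\mathcal O$ with $\widetilde Av=Av$. So the affine map $AP_j+\widetilde A(x-P_j)$ agrees with $A$ on $X_j$. Glue it into $A$ along $X_j$, with a radius less than half the mutual distances of the segments.

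Next divide $X_j$ into equal segments of length $2r$. Take $r$ so small that the balls $B(z,r)$ around their midpoints lie in the region where the map has been made affine. On each of these balls replace the map by $Az+rH((x-z)/r)$, which has the same boundary values. Repeat all the changes periodically. We obtain a map $A+w\in\mathcal H(\mathcal O)$ which agrees with $A$ at all the points $P_j,Q_j$, and $w$ is bounded and has the first two properties of a trap.

Suppose $s$ is an $\alpha$-Hölder right inverse of $A+w$ on $\Gamma$. If $P_j$ is high, then Lemma 6, rescaled and applied to the successive balls, shows that $Q_j$ is high. Since $Q_j\preceq P_{j+1}$, the point $P_{j+1}$ is high too. Now $P_{lm}=-l(1-mt)e$ lies in the fibre over $0$. The vector $P_{lm}-s(0)$ belongs to $U$ for large negative $l$ and to $-U$ for large positive $l$. This is a contradiction, so $(\Gamma,w)$ is a trap.

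*The remaining matrices.* Consider $t'A$ with $A\in\mathcal O_1$ and $1\leqslant t'\leqslant\mu$. Glue $A+w$ into $t'A$ along $\ker A$ with a large radius. The result

$$\tilde h=(t'+\chi(1-t'))A+\chi w$$

is still periodic, and $\|Ax\|\leqslant\|\tilde h(x)\|+\sup\|w\|$. If the radius is large enough, $\tilde h^{-1}(\Gamma)$ therefore lies in the region where $\tilde h=A+w$. So $(\Gamma,\tilde h-t'A)$ is a trap for $t'A$. □

We now come to the main result.

**Theorem 2.** *Let $n=q+1$, let $\mathcal A$ be a regular cone, and let $d=d(\mathcal A)\in[1,q]$.*

(Existence) *Let $0<\alpha<1/d$, and let $h$ be locally Lipschitz with $\partial h(x^0)\subset\mathcal A$. There is a real function $\tau$ such that $\Psi=(h,\tau)$ is a Lipschitz homeomorphism of an open neighbourhood of $x^0$ onto an open subset of $\mathbb R^n$, and $\Psi^{-1}$ is $\alpha$-Hölder. In particular, $h$ has an $\alpha$-Hölder local right inverse at $x^0$.*

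(Nonexistence) *Let $1/d<\alpha\leqslant1$.*

(a) *There is a compact convex set $\mathcal B\subset\mathcal A$ such that the maps having no $\alpha$-Hölder right inverse on any nonempty open set form a residual subset of $\mathcal H(\mathcal B)$, in the topology of locally uniform convergence.*

(b) *There is $h\in\mathcal H(\mathcal A)$ which is $C^\infty$ off the origin, is differentiable at the origin, and has no $\alpha$-Hölder local right inverse at the origin.*

Proof. *Existence.* We may assume $h\in\mathcal H(\mathcal A)$. Take $\tau$ from Lemma 5 with $p=1/\alpha$. Let $x,x'$ be close to $x^0$, and put $\eta=\|\Psi(x)-\Psi(x')\|$. The point $z=S(x,h(x'))$ lies in $B(x^0,1/2)$ and in the fibre of $x'$, and $\|z-x\|\leqslant\kappa\eta$. Hence

$$\|z-x'\|^p\leqslant|\tau(z)-\tau(x')|\leqslant(1+\kappa\operatorname{Lip}\tau)\,\eta.$$

Since $\eta$ is bounded, $\|x-x'\|\leqslant c\eta^\alpha$. Thus $\Psi$ is injective near $x^0$ and has an $\alpha$-Hölder inverse. It is open by invariance of domain. The right inverse is $y\mapsto\Psi^{-1}(y,\tau(x^0))$.

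*Nonexistence* (a). Let $\mathcal B$ be the closure of the set $\mathcal O$ from Lemma 7. The space $\mathcal H(\mathcal B)$ is completely metrizable. For $y^0\in\mathbb Q^q$ and $k\in\mathbb N$, let $F$ be the set of its members having a right inverse $s$ on $B(y^0,1/k)$ with $\|s(y^0)\|\leqslant k$ and with $\alpha$-Hölder constant at most $k$. This set is closed by the Arzelà–Ascoli theorem. It suffices to show that it has empty interior.

Smooth members of $\mathcal H(\mathcal O)$ are dense in $\mathcal H(\mathcal B)$: mollify, and take a convex combination with a linear map in $\mathcal O$. Let $h\in F$ be such a map, and put $Z=h^{-1}(y^0)\cap B(0,k)$. For $z\in Z$ let $A=h'(z)$, let $A^+$ be a linear right inverse of $A$, and take a trap $(\Gamma,w)$ for $A$. The map

$$\Theta(x)=x-z+A^+\big(h(x)-y^0-A(x-z)\big)$$

satisfies $A\Theta=h-y^0$ and $\Theta'(z)=I$. On a small ball around $z$ it is a diffeomorphism, and all the products $(A+w'(x'))\Theta'(x)$, with $x$ in this ball, lie in a compact convex subset of $\mathcal O$. Take a smooth cut-off $\chi$ with values in $[0,1]$, supported in this ball and equal to $1$ on an open neighbourhood $V$ of $z$.

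Finitely many such neighbourhoods $V_i$ cover $Z$, and we index the other objects accordingly. Choose $R$ such that $\|w_i\|\leqslant R$, $\Gamma_i\subset B(0,R)$, and $w_i(x)=0$ for $\|A_ix\|\geqslant R$. Choose points $a_i$ such that the vectors $b_i=A_ia_i$ are more than $3R$ apart. Put

$$h_r(x)=h(x)+r\sum_i\chi_i(x)\,w_i\big(\Theta_i(x)/r-a_i\big).$$

The $i$-th term is supported where $\|(h(x)-y^0)/r-b_i\|\leqslant R$, so the supports are disjoint. On the $i$-th support,

$$h_r'=(1-\chi_i)h'+\chi_i(A_i+w_i')\Theta_i'+O(r)\quad\text{almost everywhere}.$$

Thus $h_r\in\mathcal H(\mathcal O)$ for small $r$, and $h_r\to h$ uniformly as $r\to0$.

Suppose $h_r\in F$ for a sequence $r\to0$, with right inverses $s_r$. Passing to a subsequence, we may assume that $s_r(y^0)$ converges to a point of $Z$, lying in $V_i$, say. For small $r$ and all $y\in\Gamma_i$, the point $x=s_r(y^0+r(b_i+y))$ is defined and lies in $V_i$. Also $\|(h(x)-y^0)/r-b_i\|\leqslant2R$, so the other terms of the sum vanish at $x$. Consequently

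$$(A_i+w_i)\big(\Theta_i(x)/r-a_i\big)=y.$$

This gives an $\alpha$-Hölder right inverse of $A_i+w_i$ on $\Gamma_i$, which is impossible. Hence $h_r\notin F$ for all small $r$, and $F$ has empty interior.

*Nonexistence* (b). Fix $A\in\mathcal O$ and a trap $(\Gamma,w)$ for it. For each $k$ there is a mollification $w_k$ of $w$, of radius at most $1$, such that $A+w_k$ has no right inverse on $\Gamma$ with $\alpha$-Hölder constant at most $4^k$. Otherwise such right inverses would exist for radii tending to $0$. After adding multiples of the period they would be uniformly bounded, and a subsequence would converge to an $\alpha$-Hölder right inverse of $A+w$.

Choose $R$ such that $\|w_k\|\leqslant R$, $\Gamma\subset B(0,R)$, and $w_k(x)=0$ for $\|Ax\|\geqslant R$. Choose $a$ such that $b=Aa$ is a unit vector. Let $\chi$ be a smooth cut-off with values in $[0,1]$, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Define

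$$h(x)=Ax+\sum_{k\geqslant k_0}4^{-k}\chi(kx)\,w_k(4^kx-2^ka). \tag{12}$$

For large $k_0$ the balls $Y_k=B(2^{-k}b,2R\,4^{-k})$, $k\geqslant k_0$, are pairwise disjoint. Where the $k$-th term is nonzero we have $\|Ax-2^{-k}b\|\leqslant R\,4^{-k}$. At such points all the other terms vanish and $h(x)\in Y_k$.

The sum is locally finite off the origin, so $h$ is $C^\infty$ there. Moreover $h(x)-Ax=O(\|x\|^2)$, so $h$ is differentiable at $0$. The Jacobians of $h$ are within $O(k_04^{-k_0})$ of the closure of $\mathcal O$. Hence $h\in\mathcal H(\mathcal A)$ if $k_0$ is large.

Suppose $s$ is an $\alpha$-Hölder local right inverse at $0$. For large $k$ and $y\in\Gamma$, the point $x=s(2^{-k}b+4^{-k}y)$ satisfies $\|x\|=O(2^{-\alpha k})$, so $\chi(kx)=1$. Since $h(x)\in Y_k$, only the $k$-th term of (12) can be nonzero at $x$. Thus $y\mapsto4^kx-2^ka$ is a right inverse of $A+w_k$ on $\Gamma$. Its Hölder constant is $O(4^{(1-\alpha)k})$, which is less than $4^k$ for large $k$. This contradicts the choice of $w_k$. □

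Since $d\leqslant q$, the Existence part applies, for $n=q+1$, to every $h$ satisfying $\mathbb M(x^0)$ and every $\alpha<1/q$. This range does not depend on how close $\partial h(x^0)$ comes to losing rank.

## 5. Constraints without Lipschitz right inverses

The Nonexistence part of Theorem 2 needs a regular cone with $d>1$. Three variables and two equations are enough. The construction is a lamination, as in convex integration. Its cyclic use of the coordinates resembles the long sequences of triples in [11], which always increase in two coordinates.

Example 1. Identify $\mathbb R^2$ with $\mathbb C$, and put $\omega=e^{2\pi\mathrm i/3}$. Let $\mathcal A$ consist of the maps

$$x\mapsto a_1x_1+a_2x_2+a_3x_3,\qquad a_j\neq0,\quad|\arg(a_j/\omega^j)|<\pi/3.$$

Then $\mathcal A$ is a regular cone and $d(\mathcal A)>1$.

The set $\mathcal A$ is clearly an open convex cone. Every nonzero $\lambda\in\mathbb C$ makes an angle of at most $\pi/6$ with one of the six numbers $\pm\omega^j$, so it is not orthogonal to the corresponding $a_j$. Hence the rank is always $2$. The class $\mathcal H(\mathcal A)$ is invariant under positive scalings of the individual variables and under the substitution $h\mapsto\omega h(x_2,x_3,x_1)$.

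Call a compact segment *flat* for $h\in\mathcal H(\mathcal A)$ if $h$ vanishes on it and is affine near it. Fix $\eta<1$ with $2\sqrt3\,\eta^3>3$.

*Claim.* Let $X$ be a flat segment whose vector $(z_1,z_2,z_3)$ has positive components, and let $V$ be a neighbourhood of $X$. By changing $h$ inside $V$, within $\mathcal H(\mathcal A)$, we can obtain finitely many disjoint parallel flat segments in $V$ whose vectors add up to $\eta\,(z_1/2,z_2/2,8z_3)$.

By scaling we may assume that $X$ joins $0$ to $(1,1,1)$. Let $\varphi$ be the continuous function with $\varphi(0)=0$, slope $8$ on $[0,1]$, slope $-7$ on $[1,2]$, and $\varphi(t+2)=\varphi(t)+1$. For $l\in\mathbb N$ put

$$H_l(x)=20\,\mathrm i\,(x_1-x_2)+x_3-\frac1l\,\varphi\big(l(x_1+x_2)\big).$$

Its partial derivatives are $a_1\in\{-8+20\mathrm i,\ 7+20\mathrm i\}$, $a_2=\overline{a_1}$ and $a_3=1$. So $h$ and all the $H_l$ lie in one class $\mathcal H(\mathcal B)$ with $\mathcal B\subset\mathcal A$. Also $|H_l|\leqslant8/l$ on $X$.

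For large $l$, Lemma 1 lets us change $h$ inside $V$ so that it equals $H_l$ on a neighbourhood of $X$ which does not depend on $l$. The map $H_l$ vanishes on the $l$ disjoint segments with vector $(1/2,1/2,8)/l$ that start at the points $(j,j,j)/l$, $j=0,\dots,l-1$. For large $l$ they lie in that neighbourhood. Shrunk about their midpoints by the factor $\eta$, they are flat. This proves the claim.

Now start with $Ax=\omega x_1+\omega^2x_2+x_3$ and the flat segment joining $-\frac12(1,1,1)$ to $\frac12(1,1,1)$. Apply the claim and then its two cyclic variants. Each time treat all the segments obtained in the previous round, using disjoint neighbourhoods inside the open unit ball. The three diagonal multipliers have product $2\eta^3I$. So we arrive at disjoint flat segments parallel to $(1,1,1)$, of total length $2\sqrt3\,\eta^3>3$.

One more gluing makes the map equal to $A(x-c)$ near each of these segments, where $c$ is any point of the segment. For large $N$, place centres on the segments with spacing $5/(2N)$. This gives an $(M,N)$-pattern for $A$ with $M\geqslant6N/5$. By (7), $d(\mathcal A)>1$.

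**Theorem 3.** *Let $n\geqslant q\geqslant1$. Every locally Lipschitz map $h\colon\mathbb R^n\to\mathbb R^q$ satisfying $\mathbb M(x^0)$ has a Lipschitz local right inverse at $x^0$ if and only if $q=1$ or $n=q$.*

*More precisely, there is $\alpha<1$ such that, whenever $n>q\geqslant2$, there are two Lipschitz maps $\mathbb R^n\to\mathbb R^q$ satisfying $\mathbb M(x)$ at every point $x$, with the following properties.*

(a) *The first has no $\alpha$-Hölder right inverse on any nonempty open set.*

(b) *The second is $C^\infty$ off the origin, is differentiable at the origin, and has no $\alpha$-Hölder local right inverse at the origin.*

Proof. The positive cases are contained in Theorem 1. For the others, take $\mathcal A$ from Example 1 and fix $\alpha$ with $1/d(\mathcal A)<\alpha<1$. Write the points of $\mathbb R^n$ as $\hat x=(x,x',x'')\in\mathbb R^3\times\mathbb R^{q-2}\times\mathbb R^{n-q-1}$.

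For (a), take the map $\hat x\mapsto(h(x),x')$ with $h$ from Theorem 2(a). An $\alpha$-Hölder right inverse on an open set would, after fixing the last $q-2$ components of the right-hand side, give one for $h$.

For (b), take the same map with $h$ given by (12), but replace $\chi(kx)$ by $\chi(k\hat x)$, where $\chi$ is now a cut-off on $\mathbb R^n$. The proof of Theorem 2(b) applies unchanged, with the last $q-2$ components of the right-hand side equal to $0$.

In both cases the Jacobian with respect to $(x,x')$ is block triangular. One diagonal block lies in a compact convex subset of $\mathcal A$, and the other is the identity. Limits and convex combinations keep this form, so $\mathbb M$ holds everywhere. □

## 6. Comparison with known results

The reduction in [8] parametrizes the set $h^{-1}(0)$ by a $C^1$ map. This turns (1) into a locally Lipschitz problem with inequality constraints only. For $n=q+1$, Theorem 2 provides a parametrization $t\mapsto\Psi^{-1}(y,t)$ under $\mathbb M(x^0)$ alone. It is a homeomorphism, so the local weakly efficient points of the original and the reduced problem correspond. The reduced data, however, are in general only Hölder continuous. Theorem 3(b) shows that a discontinuity of $h'$ at a single point can already exclude every bi-Lipschitz change of variables that turns $h$ into a projection.

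The failure also appears in the stability of solutions.

Observation. Let $n>q\geqslant2$, and minimize $f(x)=\|x\|$ subject to $h(x)=y$, with $h$ from Theorem 3(b). For $y=0$ the origin is an isolated minimizer of order one, and $\mathbb M(0)$ holds. By (3), for every $y$ a global minimizer exists and lies within $\kappa\|y\|$ of the origin. Nevertheless no choice of global minimizers is Lipschitz in $y$ near $0$. In fact no choice of feasible points passing through the origin is Lipschitz.

Theorem 1 improves the continuous right inverse of [1] to a Hölder continuous one, and Theorem 3 shows that in general it cannot be improved to a Lipschitz one. The example in [2] shows that a linear subspace transversal to all the kernels may be missing. Theorem 3 shows that a Lipschitz surface mapped bi-Lipschitzly by $h$ onto an open set may be missing as well. In particular, for $n>q\geqslant2$ no implicit function theorem assuming only $\mathbb M(x^0)$, of the kind discussed in [5], can produce bi-Lipschitz coordinates.

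Three questions remain unanswered here. Theorem 2 does not decide the case $\alpha=1/d$. For $q\geqslant2$ we have shown only that the supremum of $d(\mathcal A)$ over all regular cones is at most $q$, and Example 1 does not give the value of $d$. Finally, for $n\geqslant q+2$ and $q\geqslant 2$ we have not determined the critical exponent.
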